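\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\rank}{rank}
\newcommand{\one}{\mathds{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\deltab}{\boldsymbol\delta}

\title{Exact robust stabilization of linear positive systems with constant uncertain parameters:\\ linear programming conditions and complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We seek a constant state-feedback gain that makes a linear system positive and stable, with a prescribed $L_\infty$-gain, for all values of constant parameters in a box. The parameters enter through a linear fractional representation of order $n_0$. Briat's linear programming condition for this problem is only sufficient, and we replace it by a necessary and sufficient one. For one input, the new condition is a single robust linear program. For $m$ inputs, it is a family of such programs indexed by $(m-1)(m+n_0+2)$ scalars, whatever the number of states. Two polynomial-time algorithms follow. The first is for fixed $m$ and $n_0$, when the admissible gains are described column by column by finitely many linear inequalities. The second is for one input and any number of non-repeated parameters, entering affinely through nonnegative loop signals that do not involve the input. In contrast, with two inputs and one parameter the problem is NP-hard for affine dependence. For polynomial dependence it is $\exists\R$-hard and its solution set can be disconnected. It is also $\exists\R$-hard for $n_0=1$ when $m$ is unrestricted.
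\end{abstract}

\section{Introduction}

Positive systems describe quantities that cannot become negative, such as concentrations, populations and stored material. Their stability is certified by a vector $\lambda>0$ rather than by a positive definite matrix. The substitution $\mu_j=\lambda_jKe_j$ then turns the design of a state-feedback gain $K$ into a linear program \cite{AitRami:07}, and this program is exact when the plant is known.

Briat \cite{Briat:13} extended this approach to plants that depend on a parameter $\delta\in[0,1]^N$, using linear fractional representations (LFRs) and integral linear constraints. His robust stabilization theorem \cite[Theorem 5]{Briat:13} gives a robust linear program whose feasibility guarantees closed-loop positivity, stability and an $L_\infty$-gain bound. The condition is only sufficient, because one vector $\lambda$ must serve all parameter values. Letting $\lambda$ depend on $\delta$ does not repair it, since the gain recovered from $\mu_j/\lambda_j$ then depends on $\delta$ too.

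Later work has followed two routes. Slack variables reduce the conservatism but again give sufficient conditions \cite{Ebihara:14}. Exact results are available under additional structure: norm-bounded perturbations of a positive nominal interconnection \cite{Colombino:16}, posynomial dependence on the design variables \cite{Ogura:20}, uncertainty confined to the disturbance matrices \cite{Ebihara:12}, or disturbances bounded entrywise by the state \cite{Gurpegui:23}. For known plants, the special role of a single input was observed in \cite{Leenheer:01,Roszak:09,AitRami:11}. We are not aware of an exact convex condition for general parametric uncertainty, even with one input.

In this paper the problem of \cite[Theorem 5]{Briat:13} is treated without conservatism, for constant parameters. Let $m$ be the number of inputs and $n_0$ the order of the LFR.
\begin{itemize}
\item For $m=1$, the set of all solutions is the feasible set of one robust linear program. In general it is a union of such sets, indexed by $(m-1)(m+n_0+2)$ scalars (Theorem \ref{th:main}). The parameters may be repeated and may act with either sign.
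\item For fixed $m$ and $n_0$, the problem is solvable in polynomial time if the admissible gains form a given product of polyhedra. This covers plants affine in $\delta$ with unconstrained, structured or bounded gains (Theorem \ref{th:fixed}).
\item For $m=1$, it is solvable in polynomial time for any number of non-repeated parameters that enter affinely, through nonnegative loop signals not involving the input (Theorem \ref{th:many}).
\item Convexity fails already for two inputs, and neither $m$ nor $n_0$ can be left unbounded in Theorem \ref{th:fixed} unless P$=$NP (Theorem \ref{th:hard}).
\end{itemize}
The conditions of \cite{Briat:13} also cover time-varying parameters. Ours do not.

Several ingredients are classical. A determinant is affine under a rank-one update, and stability can be followed along a connected family by zero exclusion \cite{Barmish:94}. Rank-one structure also underlies the convex synthesis of \cite{Rantzer:94}. What positivity adds is that only the zero frequency has to be examined. Hardness is known for general controller design \cite{Blondel:97}, for finding a stable matrix in a polytope of Metzler matrices \cite{Vlassis:12}, and for multi-model and parametric Markov decision processes \cite{Steimle:21,Junges:21}. Theorem \ref{th:hard} concerns a problem whose nominal version is a linear program, and it needs only two inputs and one parameter.

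\textbf{Outline:} Section \ref{sec:prel} states the problem and Section \ref{sec:stab} gives the exact conditions. Section \ref{sec:solve} explains how to solve them. Section \ref{sec:hard} proves the lower bounds, and Section \ref{sec:ex} contains examples.

\textbf{Notations:} Inequalities between vectors or matrices hold entrywise. We write $\one$ for the vector of ones, $e_i$ for a coordinate vector and $\adj$ for the adjugate. A Metzler matrix has nonnegative off-diagonal entries. Complexity statements refer to rational data in the bit model. The class $\exists\R$ consists of the problems that reduce in polynomial time to the solvability of a real polynomial system. It contains NP.

\section{Preliminaries}\label{sec:prel}

The uncertain plant is given by the LFR
\begin{equation}\label{eq:lfr}
\begin{array}{lcl}
\dot x&=&Ax+Bu+E_0w_0+E_1w_1,\\
z_0&=&C_0x+D_0u+F_{00}w_0+F_{01}w_1,\\
z_1&=&C_1x+D_1u+F_{10}w_0+F_{11}w_1,\\
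w_0&=&\Delta z_0,\qquad \Delta=\diag(\delta_1I_{\nu_1},\ldots,\delta_NI_{\nu_N}),
\end{array}
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $w_1\in\R^p$, $z_1\in\R^q$ and constant $\delta\in\deltab:=[0,1]^N$. Here $\nu_j\ge1$ and $n_0=\sum_j\nu_j$. The parameter $\delta_j$ is \emph{non-repeated} if $\nu_j=1$.

We assume that $\pi(\delta):=\det(I-F_{00}\Delta)$ has no zero on $\deltab$. Since $\pi(0)=1$, it is positive there. Eliminating the loop gives
\[
\begin{bmatrix}A_\delta&B_\delta&E_\delta\\C_\delta&D_\delta&F_\delta\end{bmatrix}
=\begin{bmatrix}A&B&E_1\\C_1&D_1&F_{11}\end{bmatrix}
+\begin{bmatrix}E_0\\F_{10}\end{bmatrix}\Delta(I-F_{00}\Delta)^{-1}\begin{bmatrix}C_0&D_0&F_{01}\end{bmatrix}.
\]
As in \cite{Briat:13}, we assume $E_\delta\ge0$ and $F_\delta\ge0$ on $\deltab$, while the open loop need not be positive. No sign is imposed on the loop signals.

The gain of the control law $u=Kx$ must lie in a polyhedron $\K\subseteq\R^{m\times n}$. This includes the unconstrained, structured and bounded gains of \cite{Briat:13}. Put $A^K_\delta=A_\delta+B_\delta K$ and $C^K_\delta=C_\delta+D_\delta K$. The \emph{admissible} gains are
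\[
\K_+=\{K\in\K:\ A^K_\delta\text{ is Metzler and }C^K_\delta\ge0\text{ for all }\delta\in\deltab\}.
\]

\begin{problem}\label{pb}
Given $\gamma>0$, find $K\in\K_+$ such that, for all $\delta\in\deltab$, the matrix $A_\delta^K$ is Hurwitz and the $L_\infty$-gain of $w_1\mapsto z_1$ is smaller than $\gamma$. The set of solutions is denoted by $\G_\gamma$.
\end{problem}

We use the following standard facts; see \cite{Berman:94} and \cite[Lemmas 1 and 2]{Briat:13}.

\begin{lemma}\label{lem:facts}
Let $M$ be a Metzler matrix.
\begin{enumerate}
\item[a)] The spectral abscissa of $M$ is an eigenvalue of $M$.
\item[b)] $M$ is Hurwitz if and only if $M\lambda<0$ for some $\lambda>0$. In that case $\det(-M)>0$ and $M^{-1}\le0$.
\item[c)] If $M=\begin{bmatrix}M_1&b\\c^T&-1\end{bmatrix}$ with $M_1$ Hurwitz, then $M$ is Hurwitz if and only if $-c^TM_1^{-1}b<1$.
\item[d)] A stable positive system with static-gain matrix $H$ has $L_\infty$-gain $\max_ie_i^TH\one$ and $L_1$-gain $\max_j\one^THe_j$.
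\end{enumerate}
\end{lemma}

The closed-loop static gain is $H^K_\delta=F_\delta-C^K_\delta(A^K_\delta)^{-1}E_\delta$.

\section{Robust stabilization}\label{sec:stab}

\subsection{Reducing the controller to a small matrix}

A solution makes $A+BK$ invertible, so we may assume $\rank[A\ B]=n$. Fix any $K_0$ such that $\bar A:=A+BK_0$ is invertible. To obtain one, choose columns of $B$ that form a basis of a complement of the image of $A$. Let $K_0$ send a basis of $\ker A$ to the corresponding coordinate vectors, and let it vanish on a complement of $\ker A$.

Put $\bar C_0=C_0+D_0K_0$, $\bar C_1=C_1+D_1K_0$, $r=m+n_0+2$ and
\[
W=\begin{bmatrix}W_B&W_0&W_1&W_*\end{bmatrix}=-\bar A^{-1}\begin{bmatrix}B&E_0&E_1\one&\one\end{bmatrix}\in\R^{n\times r}.
\]
Let $\Theta=[\Theta_B\ \Theta_0\ \Theta_1\ \Theta_*]\in\R^{m\times r}$ be partitioned in the same way. For $i=1,\ldots,q$ define
\begin{equation}\label{eq:P}
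P_i(\Theta,\delta)=\det(-\bar A)\det\begin{bmatrix}
I-\Theta_B&-\Theta_0\Delta&-\Theta_1\\
-D_0-\bar C_0W_B&I-(F_{00}+\bar C_0W_0)\Delta&-F_{01}\one-\bar C_0W_1\\
-e_i^T(D_1+\bar C_1W_B)&-e_i^T(F_{10}+\bar C_1W_0)\Delta&\gamma-e_i^T(F_{11}\one+\bar C_1W_1)
\end{bmatrix}.
\end{equation}
Define $P_0$ by the same formula with the last row and column removed. Finally, let $\Lambda(\Theta)\in\R^n$ have the entries
\begin{equation}\label{eq:Lambda}
\Lambda_j(\Theta)=\det(-\bar A)\det\begin{bmatrix}I-\Theta_B&-\Theta_*\\e_j^TW_B&e_j^TW_*\end{bmatrix}.
\end{equation}
The orders of the matrices containing $\Theta$ do not depend on $n$.

\begin{lemma}\label{lem:det}
The functions $P_i$ and $\Lambda$ are affine in each row of $\Theta$, and $P_i$ has degree at most $\nu_j$ in $\delta_j$. For $\Theta=(K-K_0)W$,
\begin{equation}\label{eq:id0}
P_0(\Theta,\delta)=\pi(\delta)\det(-A^K_\delta).
\end{equation}
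Whenever the matrices to be inverted are nonsingular, we also have
\begin{equation}\label{eq:id1}
P_i(\Theta,\delta)=P_0(\Theta,\delta)\,(\gamma-e_i^TH^K_\delta\one),\qquad
\Lambda(\Theta)=-P_0(\Theta,0)\,(A+BK)^{-1}\one .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Each row of $\Theta$ occurs in just one row of the matrices in (\ref{eq:P}) and (\ref{eq:Lambda}). Each $\delta_j$ occurs, affinely, in at most $\nu_j$ columns. This proves the first assertion.

Next consider
\[
\begin{bmatrix}
-\bar A&-B&-E_0\Delta&-E_1\one\\
-(K-K_0)&I&0&0\\
-\bar C_0&-D_0&I-F_{00}\Delta&-F_{01}\one\\
-e_i^T\bar C_1&-e_i^TD_1&-e_i^TF_{10}\Delta&\gamma-e_i^TF_{11}\one
\end{bmatrix}.
\]
Taking the Schur complement of the first diagonal block shows that its determinant is $P_i$. Eliminating the second and third diagonal blocks instead gives
\begin{equation}\label{eq:border}
P_i(\Theta,\delta)=\pi(\delta)\det\begin{bmatrix}-A^K_\delta&-E_\delta\one\\-e_i^TC^K_\delta&\gamma-e_i^TF_\delta\one\end{bmatrix}.
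\end{equation}
The same computation without the last row and column gives (\ref{eq:id0}). One more Schur complement in (\ref{eq:border}) gives the first identity in (\ref{eq:id1}).

For the second identity, put $\lambda=-(A+BK)^{-1}\one$ and $v=(K-K_0)\lambda$. Then $\lambda=W_*+W_Bv$, and hence $v=\Theta_*+\Theta_Bv$. Since $P_0(\Theta,0)=\det(-\bar A)\det(I-\Theta_B)$ is nonzero,
\[
\lambda=W_*+W_B(I-\Theta_B)^{-1}\Theta_* .
\]
Comparison with (\ref{eq:Lambda}) finishes the proof.
\end{IEEEproof}

\subsection{Main results}

The condition $K\in\K_+$ consists of $K\in\K$ and, for all $\delta\in\deltab$,
\begin{equation}\label{eq:pos}
\pi(\delta)[A^K_\delta]_{ij}\ge0\quad(i\ne j),\qquad \pi(\delta)C^K_\delta\ge0 .
\end{equation}
These expressions are affine in $K$. Each is a determinant of $I-F_{00}\Delta$ bordered by one row and one column, and so is a polynomial of degree at most $\nu_l$ in $\delta_l$.

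\begin{theorem}\label{th:main}
Assume that $\rank[A\ B]=n$, which is necessary for $\G_\gamma\neq\emptyset$. The following statements are equivalent:
\begin{enumerate}
\item[i)] The gain $K$ solves Problem \ref{pb}.
\item[ii)] The gain $K$ belongs to $\K_+$, and $\Theta=(K-K_0)W$ satisfies
\begin{equation}\label{eq:main}
\Lambda(\Theta)>0,\qquad P_i(\Theta,\delta)>0\quad\text{for }i=0,\ldots,q\text{ and all }\delta\in\deltab .
\end{equation}
\item[iii)] For some $\Xi\in\R^{(m-1)\times r}$, the gain $K$ is feasible for the robust linear program $\mathrm{LP}(\Xi)$ with constraints:
\begin{itemize}
\item $K\in\K$ and (\ref{eq:pos});
\item the first $m-1$ rows of $(K-K_0)W$ equal $\Xi$;
\item (\ref{eq:main}) holds for $\Theta=\begin{bmatrix}\Xi\\e_m^T(K-K_0)W\end{bmatrix}$.
\end{itemize}
\end{enumerate}
In particular, if $m=1$ there is no matrix $\Xi$ to choose. The set $\G_\gamma$ is then convex, and it is the feasible set of one robust linear program in the $n$ entries of $K$.
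\end{theorem}
\begin{IEEEproof}

\textbf{Proof of i)$\Rightarrow$ii).} By Lemma \ref{lem:facts} b) and (\ref{eq:id0}), $P_0>0$ on $\deltab$. The matrix $-(A+BK)^{-1}$ is nonnegative and has no zero row, so $\Lambda>0$ by (\ref{eq:id1}). Lemma \ref{lem:facts} d) and (\ref{eq:id1}) give $P_i>0$ for $i\ge1$.

\textbf{Proof of ii)$\Rightarrow$i).} By (\ref{eq:id0}), $A^K_\delta$ is nonsingular for all $\delta\in\deltab$. By (\ref{eq:id1}),
\[
(A+BK)\Lambda=-P_0(\Theta,0)\one<0 .
\]
Since $\Lambda>0$, the Metzler matrix $A+BK$, which is $A^K_\delta$ at $\delta=0$, is Hurwitz. The spectral abscissa of $A^K_\delta$ is continuous in $\delta$. It is an eigenvalue by Lemma \ref{lem:facts} a), so it never vanishes. As $\deltab$ is connected, it is negative everywhere. Now (\ref{eq:id1}) gives $H^K_\delta\one<\gamma\one$, which is the required gain bound.

\textbf{Proof of ii)$\Leftrightarrow$iii).} Take for $\Xi$ the first $m-1$ rows of $\Theta$. For fixed $\Xi$, all the constraints are affine in $K$ by Lemma \ref{lem:det}.
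\end{IEEEproof}

The Lyapunov vector behind Theorem \ref{th:main} is $\adj(-A^K_\delta)\one$. It depends on both $\delta$ and $K$, and it is not a decision variable. This is what allows a parameter-dependent certificate together with a parameter-independent gain.

\begin{remark}
The $L_1$-gain is handled in the same way. In (\ref{eq:P}), replace $e_i^T$ by $\one^T$, and replace the disturbance direction $\one$ by $e_j$, $j=1,\ldots,p$. The block $E_1\one$ in the definition of $W$ becomes $E_1$, so that $r=m+n_0+p+1$. Theorem \ref{th:main} then holds with the same proof. Static output feedback $K=K_yC_y$, with known $C_y$, is covered by the choice of $\K$.
\end{remark}

\section{Solving the robust linear programs}\label{sec:solve}

\subsection{Finite-dimensional programs for one input}

\begin{corollary}\label{cor:one}
Let $m=1$.
\begin{enumerate}
\item[a)] If all parameters are non-repeated, then $\G_\gamma$ is described exactly by the finite linear program obtained by imposing (\ref{eq:pos}) and (\ref{eq:main}) at the vertices of $\deltab$.
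\item[b)] If $N=1$, then $\G_\gamma$ is described exactly by one semidefinite feasibility problem. Apart from linear inequalities, it has $O(n(n+q))$ blocks of order at most $\lceil n_0/2\rceil+1$.
\item[c)] If the plant is affine in $\delta$, then $\G_\gamma$ is the increasing union, over $d\ge n_0$, of the feasible sets of the following finite linear programs: $K\in\K_+$, imposed at the vertices; $\Lambda>0$; and each $P_i$ has positive coefficients in the basis $\prod_j\delta_j^{\beta_j}(1-\delta_j)^{d-\beta_j}$, $0\le\beta_j\le d$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
In case a) all the polynomials are multi-affine in $\delta$, so they attain their minima at vertices.

In case b), write the strict inequalities as $P_i-\varepsilon\ge0$ with a variable $\varepsilon>0$. By the Markov--Luk\'acs theorem \cite{Powers:00}, a polynomial of degree at most $2d$ is nonnegative on $[0,1]$ if and only if it equals $\sigma_0+\delta(1-\delta)\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares of degrees at most $2d$ and $2d-2$.

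Case c) follows from the Bernstein form of Handelman's theorem \cite{Handelman:88}: a polynomial is positive on $\deltab$ if and only if its coefficients in the stated basis are positive for all large $d$. Positivity of the coefficients is preserved when $d$ increases.
\end{IEEEproof}

Since $\G_\gamma$ increases with $\gamma$, the best gain is obtained by bisection.

\subsection{A fixed number of inputs and uncertainty channels}

\begin{theorem}\label{th:fixed}
Fix $m$ and $n_0$, and let $n,p,q$ be arbitrary. Assume that $\K_+$ is given as a product $\K_1\times\cdots\times\K_n$, where $\K_j\subseteq\R^m$ constrains column $j$ and is defined by rational linear inequalities. Then one can, in polynomial time, decide whether $\G_\gamma\ne\emptyset$, compute a solution with algebraic entries if there is one, and compute $\inf\{\gamma:\G_\gamma\neq\emptyset\}$ exactly.
\end{theorem}

The assumption holds for unconstrained, structured or bounded gains if the plant is affine in $\delta$ or all parameters are non-repeated. Indeed, each inequality in (\ref{eq:pos}) involves one column of $K$, and only the $2^N\le2^{n_0}$ vertices need to be considered.

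\begin{IEEEproof}
We may assume that $\rank[A\ B]=n$ and that every $\K_j$ is nonempty. By Theorem \ref{th:main}, whether $K\in\K_+$ is a solution depends only on $KW\in\R^{m\times r}$, a point in a space of fixed dimension.

As $m$ is fixed, we can compute finite sets $V_j,R_j$ with $\K_j=\conv V_j+\cone R_j$ in polynomial time. Let $w_j^T$ be row $j$ of $W$. Then
\[
\K_+W=\sum_{j=1}^n\conv(V_jw_j^T)+\cone\Big(\bigcup_{j=1}^nR_jw_j^T\Big).
\]
The vertices of the Minkowski sum can be listed in polynomial time, by the argument of \cite{Gritzmann:93}. For each $j$, take the hyperplanes orthogonal to the nonzero differences of points of $V_jw_j^T$. Together they cut $\R^{m\times r}$ into polynomially many open cells, and a point in each cell can be computed. Such a point, viewed as a linear functional, has a unique maximizer in each $V_jw_j^T$. Every vertex of the sum is a sum of these maximizers for some cell.

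We thus obtain lists of polynomial size, $\mathcal V$ of matrices in $\K_+$ and $\mathcal R$ of recession directions of $\K_+$, such that
\[
\K_+W=\conv(\mathcal VW)+\cone(\mathcal RW).
\]
By Carath\'eodory's theorem, it suffices to search among the gains
\[
K=\sum_{a=0}^{mr}\alpha_aK^a+\sum_{b=1}^{mr}\beta_bR^b,\qquad \alpha,\beta\ge0,\quad\one^T\alpha=1,
\]
with $K^a\in\mathcal V$ and $R^b\in\mathcal R\cup\{0\}$. All these gains lie in $\K_+$, and there are polynomially many choices of the matrices.

For each choice, (\ref{eq:main}) gives a sentence of the form $\exists(\alpha,\beta)\,\forall\delta$. It has a fixed number of variables and polynomially many polynomials, of bounded degree and polynomial encoding length. With a fixed number of variables, quantifier elimination and the computation of algebraic sample points take polynomial time \cite{Basu:06}. This decides the problem and produces $K$. Leaving $\gamma$ free in the elimination gives the infimum.
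\end{IEEEproof}

\subsection{One input and many parameters}

The program in Corollary \ref{cor:one} a) has exponentially many constraints. In the following case it can nevertheless be solved efficiently. The idea is to use the \emph{analysis} condition of \cite[Theorem 2]{Briat:13} as a separation oracle.

\begin{theorem}\label{th:many}
Assume that $m=1$, that all parameters are non-repeated, and that $F_{00}=0$, $D_0=0$, $C_0\ge0$, $F_{01}\ge0$. Then Problem \ref{pb} can be decided, and a rational solution computed if one exists, in time polynomial in the size of the data, with $N$ unrestricted.
\end{theorem}

The matrices $E_0$ and $F_{10}$ may have entries of either sign. The theorem therefore covers single-input compartmental models whose rate constants lie in independent intervals. An uncertain flow from compartment $j$ to compartment $i$ contributes a multiple of $\delta_l(e_i-e_j)e_j^T$ to $A_\delta$.

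\begin{IEEEproof}
Each entry of $A^K_\delta$ and $C^K_\delta$ is affine in $\delta$, with slopes that do not depend on $K$. Its minimum over $\deltab$ is explicit, so $\K_+$ has a description of polynomial size.

\emph{Step 1: testing a given gain.} Fix $K\in\K_+$ and an output $i$. Call $\delta$ \emph{good} if $A^K_\delta$ is Hurwitz and $e_i^TH^K_\delta\one<\gamma$. Consider the linear program in $\lambda>0$ and $\varphi\ge0$
\begin{equation}\label{eq:ilc}
\begin{array}{rcl}
\lambda^TE_0+e_i^TF_{10}&\le&\varphi^T,\\
\lambda^T(A+BK)+\varphi^TC_0+e_i^T(C_1+D_1K)&<&0,\\
\lambda^TE_1\one+\varphi^TF_{01}\one+e_i^TF_{11}\one&<&\gamma .
\end{array}
\end{equation}
Suppose it is feasible. Then $(\lambda^TE_0+e_i^TF_{10})\Delta\le\varphi^T$ on $\deltab$. Since $C_0,F_{01}\ge0$, we get
\[
\lambda^TA^K_\delta+e_i^TC^K_\delta<0,\qquad\lambda^TE_\delta\one+e_i^TF_\delta\one<\gamma .
\]
By \cite[Lemma 1]{Briat:13}, every $\delta\in\deltab$ is good.

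Conversely, suppose that all vertices are good. We use the policy improvement argument of dynamic programming \cite{Howard:60}. For a vertex $\delta$ put
\[
\lambda_\delta^T=-(e_i^TC^K_\delta+\varepsilon\one^T)(A^K_\delta)^{-1}>0 .
\]
Take $\varepsilon>0$ so small that $\lambda_\delta^TE_\delta\one+e_i^TF_\delta\one<\gamma$ at all vertices. Let $\delta^*$ maximize $\one^T\lambda_\delta$ over the vertices, and set $\lambda=\lambda_{\delta^*}$. Let $\varphi^T$ be the positive part of $\lambda^TE_0+e_i^TF_{10}$. Let $\delta'$ be the vertex with $\delta'_l=1$ exactly when $\varphi_l>0$. The row vector
\[
y^T=\lambda^TA^K_{\delta'}+e_i^TC^K_{\delta'}+\varepsilon\one^T
\]
is at least the corresponding vector at $\delta^*$, which is zero. Hence $\lambda_{\delta'}^T-\lambda^T=-y^T(A^K_{\delta'})^{-1}\ge0$. Maximality forces $\lambda_{\delta'}=\lambda$ and $y=0$, and so $(\lambda,\varphi)$ satisfies (\ref{eq:ilc}).

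Thus (\ref{eq:ilc}) is feasible if and only if all vertices are good, and then all of $\deltab$ is good. The same applies to each face of $\deltab$, after the fixed parameters are absorbed into the nominal matrices. If (\ref{eq:ilc}) is infeasible, we can therefore find a vertex that is not good by fixing the parameters one at a time, using $O(N)$ linear programs.

\emph{Step 2: searching for the gain.} For $K\in\K_+$, Lemma \ref{lem:facts} shows that a vertex $\delta$ is good for output $i$ if and only if
\[
\adj(-A^K_\delta)\one>0,\qquad\det(-A^K_\delta)>0,
\]
and the determinant in (\ref{eq:border}) is positive. Since $m=1$, the gain enters these matrices through a rank-one term with a fixed column factor. The inequalities are therefore affine in $K$, with computable coefficients of polynomial encoding length. By Step 1, these inequalities, over all vertices and outputs, describe $\G_\gamma$ within $\K_+$. Step 1 also finds a violated inequality whenever $K\in\K_+\setminus\G_\gamma$.

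If this linear system is solvable, it remains so when each strict inequality $f>0$ is replaced by $f\ge\eta$, for an a priori $\eta>0$ of polynomial encoding length. Emptiness of a polyhedron whose inequalities have a known bound on their encoding length is decidable in polynomial time from a separation oracle \cite{Grotschel:88}. Run this algorithm on the tightened system, and stop if a query point belongs to $\G_\gamma$. Every other query point is separated by a violated inequality. If the run never meets $\G_\gamma$, it ends by proving that the tightened system is empty, and then $\G_\gamma=\emptyset$.
\end{IEEEproof}

\section{Limits of tractability}\label{sec:hard}

\begin{theorem}\label{th:hard}
Consider the question whether $\G_\gamma\ne\emptyset$, with $\K=\R^{m\times n}$ and $N=1$.
\begin{enumerate}
\item[i)] It is $\exists\R$-hard for $m=2$, $E_\delta=0$, $F_\delta=0$ and polynomial dependence on $\delta$. For each $\ell$ there is such a plant with $n=4\ell+1$ for which $\G_\gamma$ has at least $2^\ell$ connected components.
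\item[ii)] It is NP-hard for $m=2$, $E_\delta=0$, $F_\delta=0$, $A_\delta$ affine in $\delta$, and constant $B_\delta,C_\delta,D_\delta$.
\item[iii)] It is $\exists\R$-hard for $n_0=1$ and unrestricted $m$, with $E_\delta,F_\delta$ affine in $\delta$ and all other matrices constant.
\end{enumerate}
In all these instances $\K_+$ is an explicit box.
\end{theorem}

In i) and ii) the gain bound plays no role, so stabilization alone is hard. By i), no continuous change of variables can parametrize all solutions by a convex set when $m=2$. This conclusion needs no complexity assumption.

\subsection{A normal form}

For $t\in\R^\ell$ write $T=(t,\one-t)\in\R^{2\ell}$. We consider finite systems
\begin{equation}\label{eq:nf}
b_s^TT+c_sT_{i_s}T_{j_s}<1\quad\text{for all }s,\qquad t\in(0,1)^\ell,
\end{equation}
with rational $b_s\ge0$ and $c_s\ge0$.

\begin{lemma}\label{lem:nf}
Deciding whether (\ref{eq:nf}) has a solution is $\exists\R$-hard.
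\end{lemma}
\begin{IEEEproof}
The solvability of a system of strict polynomial inequalities of bounded degree is $\exists\R$-complete \cite{Schaefer:17,Matousek:14}. Homogenize such a system with a new positive variable. By scaling, this variable may be confined to $(0,1)$ and the others to $(-1,1)$. An affine substitution moves all variables to $(0,1)$.

Remove negative coefficients by means of the identity
\[
-T_{a_1}\cdots T_{a_d}=-1+\sum_{j=1}^dT_{a_1}\cdots T_{a_{j-1}}(1-T_{a_j}),
\]
in which each $1-T_{a_j}$ is again an entry of $T$. Move constants to the right, add a multiple of $T_1+T_{\ell+1}=1$ to both sides, and rescale. Each inequality then reads $f(T)<1$, where $f$ has nonnegative coefficients and no constant term.

Finally, replace products $T_aT_b$ inside the polynomials $f$, one at a time, by new variables $t'\in(0,1)$ subject to $T_aT_b+(1-t')<1$. Since $f$ is increasing and $t'$ can be arbitrarily close to $T_aT_b$, solvability is preserved. The process ends with a system of the form (\ref{eq:nf}) and of polynomial size.
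\end{IEEEproof}

\subsection{Two inputs}

Given (\ref{eq:nf}), consider the plant with states $\xi,\eta\in\R^{2\ell}$ and $\zeta\in\R$,
\begin{equation}\label{eq:gadget}
\begin{array}{lcl}
\dot\xi&=&-\xi+a\zeta,\\
\dot\eta&=&-\eta+b\zeta+du_1,\\
\dot\zeta&=&-\zeta+\theta u_2+\theta'(\one^T\xi-u_1+\one^T\eta-u_2),\\
z_1&=&(u_1,\ u_2,\ \one^T\xi-u_1,\ \one^T\eta-u_2),
\end{array}
\end{equation}
where $a,b,d,\theta,\theta'\ge0$. Nonnegativity of the closed-loop output matrix forces
\[
u_1=k^T\xi,\qquad u_2=\tilde k^T\eta,\qquad k,\tilde k\in[0,1]^{2\ell}.
\]
Every such gain makes the closed loop positive. Removing $\zeta$ leaves a triangular Hurwitz matrix. By Lemma \ref{lem:facts} c), stability is therefore equivalent to $G<1$, where
\[
G=\theta\,\tilde k^T\bar\eta+\theta'\big((\one-k)^Ta+(\one-\tilde k)^T\bar\eta\big),\qquad\bar\eta=b+d\,k^Ta .
\]

We list \emph{scenarios}, that is, values of $(a,b,d,\theta,\theta')$, of two kinds.
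\begin{itemize}
\item For each inequality in (\ref{eq:nf}), take $(e_{i_s},b_s,c_se_{j_s},1,0)$. Stability means $b_s^T\tilde k+c_sk_{i_s}\tilde k_{j_s}<1$.
\item For each $i\le\ell$, each $v\in\{k_i,\tilde k_i\}$ and each $v'\in\{k_{\ell+i},\tilde k_{\ell+i}\}$, take $d=0$, $\theta=0$, $\theta'=1$, and choose $a,b$ with entries in $\{0,1\}$ so that $G=(1-v)+(1-v')$. Stability means $v+v'>1$.
\end{itemize}
Suppose that a gain stabilizes all scenarios. Then the interval
\[
\big(1-\min(k_{\ell+i},\tilde k_{\ell+i}),\ \min(k_i,\tilde k_i)\big)
\]
is a nonempty subset of $(0,1)$. Let $t_i$ be its midpoint. We have $T<k$ and $T<\tilde k$, so $t$ solves (\ref{eq:nf}). Conversely, if $t$ solves (\ref{eq:nf}), then $k=\tilde k=T+\varepsilon\one$ stabilizes all scenarios for small $\varepsilon>0$, and its midpoints are the $t_i$. The midpoint map is thus a continuous surjection from the simultaneously stabilizing gains onto the solutions of (\ref{eq:nf}).

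It remains to pack the scenarios into one parameter. Number them $1,\ldots,S$, and let $(a,b,d,\theta,\theta')$ be their linear combination with weights $\omega\in[0,1]^S$. Then $G(\omega)$ is a polynomial of degree at most three, with nonnegative coefficients and no constant term. Replacing $k$, $\tilde k$, $\one-k$ and $\one-\tilde k$ by $\one$ gives an integer bound $R\ge1$ on the sum of its coefficients, valid for all admissible gains. Separating pure powers from mixed monomials, we obtain
\begin{equation}\label{eq:mix}
\sum_s\omega_s^3G(e_s)\le G(\omega)\le\sum_s\omega_sG(e_s)+R\sum_{s<s'}\omega_s\omega_{s'} .
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{th:hard} i)]
Let $L_1,\ldots,L_S$ be the Lagrange polynomials of the nodes $\delta^{(s)}=(2s-1)/(2S)$, and put
\[
\rho=\sum_sL_s^2+RS\sum_{s<s'}L_s^2L_{s'}^2,\qquad\omega_s=L_s^2/\rho .
\]
Since $\sum_sL_s=1$, we have $\rho\ge1/S$. Consequently $\omega(\delta^{(s)})=e_s$, $\sum_s\omega_s>0$ and
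\[
1-\sum_s\omega_s=RS\rho\sum_{s<s'}\omega_s\omega_{s'}\ge R\sum_{s<s'}\omega_s\omega_{s'} .
\]
By (\ref{eq:mix}), $G(\omega(\delta))<1$ on $[0,1]$ if and only if $G(e_s)<1$ for all $s$.

Multiply the right-hand sides of the state equations in (\ref{eq:gadget}) by $\rho(\delta)$. This changes neither positivity nor stability, and the plant becomes polynomial in $\delta$. It has an LFR of polynomial size, whose loop signals are $x$ and $u$ multiplied by powers of $\delta$. Hardness now follows from Lemma \ref{lem:nf}.

For the last assertion, take the system $10T_iT_{\ell+i}<1$, $i=1,\ldots,\ell$. Its solution set has $2^\ell$ components and is a continuous image of $\G_\gamma$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:hard} ii)]
We reduce from 3-SAT, identifying the literals with the entries of $T$. Let (\ref{eq:nf}) consist of the inequalities $10T_iT_{\ell+i}<1$ and, for each clause, of
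\[
\tfrac25\,(\text{sum of the negations of its three literals})<1 .
\]
In a solution, each $t_i$ is within $1/8$ of $0$ or $1$. Since $\frac25\cdot\frac{21}8>1$, rounding gives a satisfying assignment. Conversely, if $T\in\{0,1\}^{2\ell}$ is a satisfying assignment, the gain $k=\tilde k=\max(T,\frac1{20}\one)$ gives $G(e_s)\le19/20$ in every scenario. Here we can take $R=O(S^3)$.

We now generate approximate weights, as in Bernstein's proof of the Weierstrass theorem. Put $J=600RS^2$ and $\varepsilon=4S^2/J=1/(150R)$. Keep the nodes $\delta^{(s)}$, and define
\[
I_s=\Big\{i:\ \big|i/J-\delta^{(s)}\big|<\tfrac1{4S}\Big\},\qquad
\omega_s(\delta)=\sum_{i\in I_s}\binom Ji\delta^i(1-\delta)^{J-i}.
\]
The sets $I_s$ are disjoint, so $\sum_s\omega_s\le1$. By Chebyshev's inequality, the indices with $|i/J-\delta|\ge1/(4S)$ carry total weight at most $\varepsilon$. The other indices meet at most one $I_s$. Hence
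\[
\omega_s(\delta^{(s)})\ge1-\varepsilon,\qquad\sum_{s<s'}\omega_s\omega_{s'}\le\varepsilon\quad\text{on }[0,1].
\]

In (\ref{eq:gadget}) the weights multiply four signals: $\zeta$, $u_1$, $u_2$ and $\one^T\xi-u_1+\one^T\eta-u_2$. For each such signal $\sigma$, add the states $v_{j,i}$, $0\le i\le j\le J$, with
\[
\dot v_{0,0}=-v_{0,0}+\sigma,\qquad\dot v_{j,i}=-v_{j,i}+\delta v_{j-1,i-1}+(1-\delta)v_{j-1,i}\quad(j\ge1),
\]
where terms with indices out of range are zero. Replace each product $\omega_s\sigma$ by $\sum_{i\in I_s}v_{J,i}$, whose static gain from $\sigma$ is $\omega_s(\delta)$. Finally, multiply the inflow of $\zeta$ by $41/40$.

The new plant has polynomial size, and only $A_\delta$ depends on $\delta$, affinely. The outputs force $K$ to vanish on the new states. Removing $\zeta$ still leaves an acyclic system. Robust stability is therefore equivalent to $\frac{41}{40}G(\omega(\delta))<1$ on $[0,1]$.

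If the formula is satisfiable, (\ref{eq:mix}) bounds this quantity, for the gain above, by $\frac{41}{40}(\frac{19}{20}+\frac1{150})<1$. If some gain is robustly stabilizing, then (\ref{eq:mix}) at $\delta^{(s)}$ gives $\frac{41}{40}(1-\varepsilon)^3G(e_s)<1$. Since $\frac{41}{40}(\frac{149}{150})^3>1$, this gain stabilizes all scenarios, and the formula is satisfiable.
\end{IEEEproof}

\subsection{One uncertainty channel}

\begin{IEEEproof}[Proof of Theorem \ref{th:hard} iii)]
Given (\ref{eq:nf}), take a scalar disturbance $w$, states $\alpha\in\R^\ell$ and $\beta_s,\chi_s\in\R$, and one input for each state, denoted by $u^\alpha,u^\beta_s,u^\chi_s$. Let
\[
\dot\alpha=-\alpha+\one w,\qquad\dot\beta_s=-\beta_s+(1-\delta)w,\qquad\dot\chi_s=-\chi_s+\delta w+u^\beta_s .
\]
For each state $x_j$ and its input $u_j$, include the outputs $u_j/2$ and $(x_j-u_j)/2$. They force $K$ to be diagonal with entries in $[0,1]$. Denote the entries by $t_i$, $g_s$ and $h_s$ for the states $\alpha_i$, $\beta_s$ and $\chi_s$, respectively.

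Put $\mathcal T=(u^\alpha,\alpha-u^\alpha)$, and choose $M\ge\one^Tb_s+c_s$ for all $s$. For each $s$, add the outputs
\[
\mathcal T_{i_s}+\beta_s-u^\beta_s,\qquad\mathcal T_{j_s}+\chi_s-u^\chi_s,\qquad\frac{b_s^T\mathcal T+c_su_s^\chi+M(1-\delta)w}{M+1}.
\]
The parameter enters only through $\delta w$, so $n_0=1$. Every gain of the above form gives a positive and stable closed loop, in which the first group of outputs has gain at most $1/2$. The static gains are affine in $\delta$. For the three added outputs they equal
\[
\begin{array}{llll}
\delta=0:&T_{i_s}+1-g_s,\quad&T_{j_s}+g_s(1-h_s),\quad&(b_s^TT+c_sg_sh_s+M)/(M+1),\\[1mm]
\delta=1:&T_{i_s},&T_{j_s}+1-h_s,&(b_s^TT+c_sh_s)/(M+1).
\end{array}
\]
All six values are smaller than $\gamma=1$ if and only if
\[
g_s>T_{i_s},\qquad h_s>T_{j_s},\qquad b_s^TT+c_sg_sh_s<1 .
\]
These conditions imply the inequalities in (\ref{eq:nf}), and a small perturbation moves $t$ into the open cube. Conversely, a solution of (\ref{eq:nf}) yields a gain by taking $g_s$ and $h_s$ slightly larger than $T_{i_s}$ and $T_{j_s}$. Lemma \ref{lem:nf} completes the proof.
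\end{IEEEproof}

\section{Examples}\label{sec:ex}

\subsection{A plant with no common Lyapunov vector}

Consider two compartments, with a control that transfers material between them:
\[
\dot x=\begin{bmatrix}3\delta-2&0\\0&1-3\delta\end{bmatrix}x+\begin{bmatrix}1\\-1\end{bmatrix}u+\begin{bmatrix}1\\1\end{bmatrix}w_1,\qquad z_1=x_1+x_2 .
\]
The condition of \cite[Theorem 5]{Briat:13} requires $\lambda>0$ and $\mu$ with $A_\delta\lambda+B\mu<0$ for all $\delta$. The first row at $\delta=1$ gives $\lambda_1+\mu<0$, and the second row at $\delta=0$ gives $\lambda_2-\mu<0$. That condition is therefore infeasible for every $\gamma$, whatever scalings are used.

Write $K=[-k_1\ \ k_2]$. The admissible gains are those with $k_1,k_2\ge0$, and
\[
P_0=k_1(3\delta-1)+k_2(2-3\delta)+(2-3\delta)(3\delta-1),\qquad P_1=\gamma P_0-(2k_1+2k_2+1),
\]
while $\Lambda=(2k_2-1,\ 2k_1+2)$. Both polynomials are concave in $\delta$. By Theorem \ref{th:main}, $\G_\gamma$ consists exactly of the admissible gains with
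\[
\gamma(2k_2-k_1-2)>2k_1+2k_2+1,\qquad\gamma(2k_1-k_2-2)>2k_1+2k_2+1 .
\]
These two inequalities imply $P_0>0$ and $\Lambda>0$.

\subsection{Optimal bounded gain}

Impose $k_1,k_2\le5$ in the same example, and put $\sigma=k_1+k_2\le10$. Adding the two inequalities gives $\sigma>4$ and $\gamma>(4\sigma+2)/(\sigma-4)\ge7$. The gain $K=[-5\ \ 5]$ belongs to $\G_\gamma$ for every $\gamma>7$. It is therefore optimal, with worst-case $L_\infty$-gain equal to $7$.

\section{Conclusion}

For constant parameters, the sufficient robust stabilization condition of \cite{Briat:13} has been replaced by a necessary and sufficient one. It is convex for one input. In general, its nonconvex part involves a number of scalars that does not depend on the state dimension. This gives polynomial-time algorithms under the assumptions of Theorems \ref{th:fixed} and \ref{th:many}. With two inputs and one parameter, the solution set can be disconnected and the problem is NP-hard, so no polynomial-time condition can be exact for all such plants unless P$=$NP.

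\end{document}
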